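# A SHARP THRESHOLD FOR GLOBAL CONVERGENCE OF RECURRENT BACK-PROPAGATION IN GROWING JORDAN NETWORKS WITH LINEAR OUTPUT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much feedback recurrent back-propagation can tolerate and still converge globally. We treat Jordan networks with logistic hidden units, a linear output unit and bounded weights. All weights are trained, with projection and power-law learning rates, and random hidden units are added slowly. With one output lag, the contraction restriction of Kuan, Hornik and White is $\sum_j|\beta_j||\delta_j|\le 4c$, $c<1$. If $c<\sqrt3/2$, then for any bounded data and any admissible initial network, long-run root mean squared error is almost surely at most $(3+2c^2)/(3-4c^2)$ times that of the best admissible network of any width. A correctly specified conditional mean is therefore learned. If $c>\sqrt3/2$, learning can fail on correctly specified, noise-free data, behind a barrier that no increase in width removes. With three or more lags the threshold is $1/\sqrt2$.

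## 1. INTRODUCTION

A Jordan (1986) network computes its output from the current input and its own past outputs. In system identification this is the parallel, or output error, model (Narendra and Parthasarathy, 1990). It can be trained on line by recurrent back-propagation, also called real-time recurrent learning (Williams and Zipser, 1989).

Kuan, Hornik and White (1990, 1994) (KHW) gave conditions for almost sure convergence of this method, the main one being that the recurrence is a contraction. Their limit is a local optimum, of unknown quality. The same is true in later work. Massé and Ollivier (2020) prove convergence from a neighborhood of a local optimum, and Lam, Sirignano and Spiliopoulos (2025) prove that the expected norm of the gradient tends to zero.

For feedforward networks, width is a remedy. Networks of arbitrary width form a convex set, squared error is convex on this set, and the barriers around poor local optima vanish as width grows (Barron, 1993; Freeman and Bruna, 2017; Venturi, Bandeira and Bruna, 2019). Feedback destroys the convexity of the error. Global results for wide recurrent networks, such as those of Allen-Zhu and Li (2019), Wang, Shen, Hu and Cao (2021) and Cayci and Eryilmaz (2024), instead treat sequences of finite length and linearize the network about random initial weights.

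For linear output error models there are both unimodality theorems and counterexamples (Söderström and Stoica, 1982; Fan and Nayeri, 1989). The work closest to ours is that of Hardt, Ma and Recht (2018). They give a frequency domain condition under which the gradient for a linear system always points partly toward the true system. Positivity arguments of this kind go back at least to Landau (1976).

This paper establishes such a property for nonlinear networks and finds the amount of feedback at which it ends. The contraction range of KHW splits in two. Below a threshold, recurrent back-propagation with a slowly growing hidden layer is globally consistent, and under misspecification it comes within an explicit factor of the global optimum. No stationarity or mixing is needed. Above the threshold there are traps at every width. For logistic hidden units, a linear output unit and one lag, the KHW bound $4$ on $\sum_j|\beta_j||\delta_j|$ must be lowered to exactly $2\sqrt3$.

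Besides the positivity idea, we borrow the regret inequality of Zinkevich (2003), Maurey's sampling argument as used by Barron (1993), and the Moreau envelope argument of Davis and Drusvyatskiy (2019).

## 2. HEURISTICS AND THE LEARNING METHOD

We observe scalar targets $Y_t$ and inputs $X_t\in\mathbb R^v$, $t=0,1,\dots$, and write $X^t=(X_0,\dots,X_t)$. The first element of $X_t$ is one. With $G(z)=(1+e^{-z})^{-1}$, a Jordan network with $p$ lags has output

$$O_t=f(X_t,R_t),\qquad R_t=(O_{t-1},\dots,O_{t-p})^\top,$$

$$f(x,r)=\sum_j\beta_j\,G(x^\top\gamma_j+r^\top\delta_j).\tag{2.1}$$

A unit with $\gamma_j=0$ and $\delta_j=0$ supplies an intercept. We call $w_j=(\gamma_j,\delta_j)$ the inner weights, collect all weights in $\theta$, and write $f_r$ for the gradient of $f$ in $r$. Unless otherwise stated, $O_t=0$ for $t<0$. The Euclidean, sum and maximum norms are $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$.

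Recurrent back-propagation carries an estimate $D_t$ of the gradient of output with respect to the weights:

$$\begin{aligned}
\hat O_t&=f(X_t,\hat R_t;\hat\theta_t),\qquad b_t=f_r(X_t,\hat R_t;\hat\theta_t),\\
D_t&=\nabla_\theta f(X_t,\hat R_t;\hat\theta_t)+\sum_{k=1}^p b_{tk}D_{t-k},\\
\hat\theta_{t+1}&=\pi_t\big[\hat\theta_t+\eta_t(Y_t-\hat O_t)D_t\big].
\end{aligned}\tag{2.2}$$

Here $\eta_t$ is the learning rate and $\pi_t$ is a projection.

To see what governs global behavior, suppose the target is the output $O_t^*$ of a network $f^*$, and hold the learner $f$ fixed. Put $g_t=f^*(X_t,R_t)-f(X_t,R_t)$. The error $e_t=O_t^*-O_t$ satisfies

$$e_t=g_t+\sum_k a_{tk}e_{t-k},\tag{2.3}$$

where $a_t$ is the average of $f_r^*(X_t,\cdot)$ between $R_t$ and $R_t^*$. Moving $f$ toward $f^*$ changes output at a rate $d_t$, where

$$d_t=g_t+\sum_k b_{tk}d_{t-k}\tag{2.4}$$

and $b_t=f_r(X_t,R_t)$. The move reduces squared error when $e$ and $d$ are positively correlated.

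Subtraction eliminates $g_t$. With one lag, $e_t-d_t=a_te_{t-1}-b_td_{t-1}$. If we know only that $|a_t|,|b_t|\le c$, the square of the right side is at most $2c^2(e_{t-1}^2+d_{t-1}^2)$. This forces positive correlation when $c<1/\sqrt2$.

The KHW restriction says more. Because $G$ is increasing, the slopes of any one network lie in an interval of length $c$, rather than $2c$. In the extreme case the pairs $\pm(a,b)$ span a hexagon instead of a square. The constants $\sqrt3/2$ and $1/\sqrt2$ are the ratios of inradius to circumradius for the regular hexagon and the square.

Two gaps remain. The algorithm must be able to move toward an unknown network while all its weights are changing. Conversely, failure of one direction does not make a trap, since a wide network has many others. The results that follow close both gaps.

## 3. MAIN RESULTS

Our only condition on the data is boundedness.

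**ASSUMPTION A.1:** $\{(Y_t,X_t)\}$ is a stochastic process bounded by a constant. ♦

The next condition describes the networks.

**ASSUMPTION A.2:** $B>0$ and $0<c<1$ are fixed. Weights are *admissible* if

$$|\beta|_1\le B,\qquad \max_j|w_j|_\infty\le B,\qquad \sum_j|\beta_j|\,|\delta_j|_1\le4c .$$

$\mathcal J$ is the set of functions (2.1) with admissible weights and any finite number of hidden units. ♦

The set $\mathcal J$ is convex. For $p=1$ the last inequality is Assumption B.3(a) of KHW with the identity as output function.

We now specify the learning recursions.

**ASSUMPTION A.3:** (i) Units $1,\dots,q^\circ$ start with arbitrary nonrandom admissible weights. Each unit $j>q^\circ$ starts with $\beta_j=0$ and with inner weights uniform on $[-B,B]^{v+p}$, independently of the other units and of the data. Initial inner weights are denoted $w_j^\circ=(\gamma_j^\circ,\delta_j^\circ)$.

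(ii) In period $t$ the first $q_t$ units are active, where

$$q_t=q^\circ+\lfloor(t+t_0)^\nu\rfloor,\qquad \eta_t=(t+t_0)^{-\mu},$$

with $t_0\ge1$ and $0<1-\mu<\nu<\mu-\tfrac12$.

(iii) Active weights follow (2.2), with elements of $D_t$ equal to zero before their unit becomes active. The map $\pi_t$ is Euclidean projection onto

$$\Theta_t=\Big\{\theta:\ |\beta|_1\le B,\ \ \sum_{j\le q_t}|\beta_j||\delta_j^\circ|_1\le4c,\ \ |\gamma_j|_\infty\le B,\ \ |\delta_{jk}|\le|\delta_{jk}^\circ|\Big\}.\quad♦$$

For example, we may take $\mu=4/5$ and $\nu=1/4$. Capping each feedback weight at its initial magnitude makes $\Theta_t$ a convex set of admissible weights. Adding a unit does not change the function computed by the network.

The last condition is the threshold.

**ASSUMPTION A.4:** Either

(a) $p=1$, $c<\sqrt3/2$ and $K=(3+2c^2)/(3-4c^2)$; or

(b) $p\ge1$, $c<1/\sqrt2$ and $K=1/(1-2c^2)$. ♦

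Write $\|u\|_T^2=T^{-1}\sum_{t<T}u_t^2$, and let $O^f$ be the output sequence of $f$.

**THEOREM 3.1:** Suppose Assumptions A.1–A.4 hold. Fix an integer $h\ge0$ and put $m_t=E(Y_t\mid X^t,Y^{t-h})$. Then with probability one

$$\limsup_{T\to\infty}\Big[\|m-\hat O\|_T-K\inf_{f\in\mathcal J}\|m-O^f\|_T\Big]\le0 .$$

In particular, if $\|m-O^f\|_T\to0$ almost surely for some $f\in\mathcal J$, then $\|m-\hat O\|_T\to0$ almost surely. ♦

When $X_t$ contains $Y_{t-1}$, the choice $h=1$ gives the conditional mean $E(Y_t\mid X^t)$ studied by KHW. Larger $h$ accommodates finitely dependent noise that is independent of the inputs. The choice $h=0$ gives $m_t=Y_t$ and applies to any bounded deterministic sequence.

The same factor describes the error surface. For bounded stationary data indexed by all integers, contraction gives each $f\in\mathcal J$ a unique stationary output. Using this output, define

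$$\mathcal E(f)^2=E\big[E(Y_t\mid X_t,X_{t-1},\dots)-O_t^f\big]^2,\qquad \mathcal E^*=\inf_{f\in\mathcal J}\mathcal E(f).$$

**THEOREM 3.2:** Suppose the data are bounded and stationary and Assumptions A.2 and A.4 hold.

(a) For $f,f^*\in\mathcal J$ and $f_s=(1-s)f+sf^*$, $0\le s<1$,

$$K(1-s)\frac{d}{ds}\mathcal E(f_s)^2\le K^2\mathcal E(f^*)^2-\mathcal E(f_s)^2 .$$

(b) There is a constant $C$, depending only on $B$, $c$ and $p$, with the following property. From any admissible network $f$ with $q\ge2$ units there is a continuous path of admissible $q$-unit weights that ends at an error of at most $\mathcal E^*+Cq^{-1/2}$. Along the path, error never exceeds $\max\{\mathcal E(f),K\mathcal E^*\}+Cq^{-1/2}$. ♦

Thus under correct specification the barriers vanish as width grows, just as they do without feedback.

We now show that the constants cannot be improved. For deterministic periodic data, let $\mathcal E(f)$ be the root mean squared difference between $Y_t$ and the periodic output of $f$.

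**DEFINITION 3.3:** An admissible network $f^\circ$ is *trapped at level* $\ell>0$ if both of the following hold.

(i) There is $\ell'>\mathcal E(f^\circ)$ such that every continuous path of admissible weights, of any width, leading from $f^\circ$ to an error below $\ell$ passes through an error of at least $\ell'$.

(ii) For any $\mu,\nu$ as in Assumption A.3 and all sufficiently large $t_0$, the recursions started at $f^\circ$ satisfy $\liminf_T\|Y-\hat O\|_T\ge\ell$, whichever units are drawn. ♦

**THEOREM 3.4:** Suppose Assumption A.2 holds with $B\ge4$.

(a) Let $c>\sqrt3/2$, or let $p\ge3$ and $c>1/\sqrt2$. Then for some input dimension $v$ there are periodic data and networks $f^*,f^\circ\in\mathcal J$ such that $\mathcal E(f^*)=0$ and $f^\circ$ is trapped at a positive level.

(b) Let $c<1/\sqrt2$ and $K'<1/(1-2c^2)$. Then for some $p$ and $v$ there are periodic data and networks $f^*,f^\circ\in\mathcal J$ such that $f^\circ$ is trapped at a level exceeding $K'\mathcal E(f^*)$. ♦

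The threshold for global consistency is therefore $\sqrt3/2$ for one lag and $1/\sqrt2$ for three or more. Moreover, $1/(1-2c^2)$ is the best factor valid for every number of lags. Proofs are in the Mathematical Appendix.

## 4. SUMMARY AND CONCLUDING REMARKS

Contraction keeps recurrent back-propagation stable, but global learning requires a stronger restriction. For the growing Jordan networks treated here we have found that restriction exactly. Below the threshold the method succeeds from every admissible starting point and for all bounded data. Above it, adding hidden units need not help.

Several limitations should be noted. Theorem 3.1 concerns average prediction error. It gives no rate and does not assert that the weights converge. The traps are worst-case constructions, using small signals and many inputs, and we do not claim that random initial weights typically fall into them.

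The boundary values of $c$ remain open. So does the threshold for $p=2$, which our results place in $[1/\sqrt2,\sqrt3/2]$. We have not shown that the factor in Assumption A.4(a) is the best possible. Squashed outputs and hidden layer feedback are not covered.

## MATHEMATICAL APPENDIX

Throughout, $C$ denotes a constant that does not depend on width. For a network $f\in\mathcal J$ put

$$c_k^\pm=\tfrac14\sum_j\max(\pm\beta_j\delta_{jk},0),\qquad S(f)=\prod_{k=1}^p[-c_k^-,c_k^+].$$

Since $0<G'\le1/4$, every value of $f_r$ lies in $S(f)$. Also $\sum_k(c_k^++c_k^-)\le c$.

**LEMMA 1:** Suppose Assumptions A.2 and A.4 hold, and let $f,f^*\in\mathcal J$. Let $e,d,u$ be bounded sequences. Suppose that on $n$ consecutive periods

$$\Big|e_t-d_t-\sum_k(a_{tk}e_{t-k}-b_{tk}d_{t-k})\Big|\le\varepsilon,\qquad a_t\in S(f^*),\quad b_t\in S(f).$$

With inner products and norms defined by averaging over these periods,

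$$2K\langle u,d\rangle\ge\|u\|^2-K^2\|u-e\|^2-C(\varepsilon+1/n),$$

where $C$ depends only on $c$, $p$ and the bound on the sequences. ♦

**PROOF:** We suppress terms of order $\varepsilon+1/n$, which arise from the defect and from shifting sums. We first show that

$$2\langle e,d\rangle\ge K^{-1}(\|e\|^2+\|d\|^2).\tag{a.1}$$

Under A.4(b), $|a_{tk}|\le\bar a_k$ for constants with $\sum_k\bar a_k\le c$. Hence $(\sum_ka_{tk}e_{t-k})^2\le c\sum_k\bar a_ke_{t-k}^2$, and similarly for $b$ and $d$. Averaging gives $\|e-d\|^2\le2c^2(\|e\|^2+\|d\|^2)$, which is (a.1).

Under A.4(a), put $\zeta=4c^2/3<1$. Write $a\in S(f^*)$ as $\sqrt\zeta\sin\varphi$ and $b\in S(f)$ as $\sqrt\zeta\sin\psi$. Because $\arcsin$ is superadditive on $[0,1]$, each of $\varphi$ and $\psi$ ranges over an interval containing zero of length at most $\arcsin(c/\sqrt\zeta)=\pi/3$. For any two pairs $(\varphi,\psi)$ and $(\varphi',\psi')$ in these ranges,

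$$|\varphi-\psi|+|\varphi'+\psi'|=\max\big\{|(\varphi+\varphi')+(\psi'-\psi)|,\ |(\varphi-\varphi')-(\psi+\psi')|\big\}\le\pi .$$

Let $\sigma=-\cos(\max|\varphi-\psi|)$. Then $-1\le\sigma\le1/2$, and for every pair

$$-\cos(\varphi-\psi)\le\sigma\le\cos(\varphi+\psi).$$

This says that $|\sigma+\sin\varphi\sin\psi|\le\cos\varphi\cos\psi$, which is the discriminant condition for

$$(ax-by)^2\le\zeta(x^2+y^2+2\sigma xy)\quad\text{for all real }x,y .$$

Set $(x,y)=(e_{t-1},d_{t-1})$ and average. We obtain

$$(1-\zeta)(\|e\|^2+\|d\|^2)\le2(1+\zeta\sigma)\langle e,d\rangle .$$

As $1-\zeta\le1+\zeta\sigma\le1+\zeta/2=K(1-\zeta)$, (a.1) follows.

Now let $\lambda=1/K<1$. By (a.1), $\|\lambda d-e\|^2\le(1-\lambda^2)\|e\|^2$. Therefore

$$2\langle u,\lambda d-e\rangle\ge-(1-\lambda^2)\|u\|^2-\frac{\|\lambda d-e\|^2}{1-\lambda^2}\ge-(1-\lambda^2)\|u\|^2-\|e\|^2 .$$

Add $2\langle u,e\rangle=\|u\|^2+\|e\|^2-\|u-e\|^2$ and multiply by $K^2$. ∎

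**PROOF OF THEOREM 3.1:** We regard inactive units as present at their initial weights.

*Step 1: size of the updates.* Split $D_t$ into $D_t^\beta$ and $D_t^w$. We have $|\hat O_t|\le B$, $|b_t|_1\le c$, $|\nabla_\beta f|_\infty\le1$ and $|\nabla_wf|_1\le C|\beta|_1$. It follows from (2.2) that $|D_t^\beta|_\infty+|D_t^w|_1\le C$.

The set $\Theta_t$ is the product of a convex set for $\beta$ and a box for $w$. Projection is thus nonexpansive in $\beta$ and in each separate element of $w$. Hence

$$|\hat w_{t+1}-\hat w_t|_1\le C\eta_t,\qquad|\hat\beta_{t+1}-\hat\beta_t|_1\le C\eta_tq_t\to0 .\tag{a.2}$$

Up to time $T$, the displacement of the inner weights, summed over all units, is $O(T^{1-\mu})=o(T^\nu)$.

*Step 2: representing a competitor.* Fix $0<\varepsilon<\min\{1,4c/(pB)\}$ and put $T'=\lceil\varepsilon T\rceil$. Partition $[-B,B]^{v+p}$ into finitely many cubes of side at most $\varepsilon^2$. By the strong law there is $\kappa>0$ such that, almost surely for large $T$, each cube contains $w_j^\circ$ for at least $\kappa T^\nu$ units active at time $T'$.

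Let $f^*\in\mathcal J$ have weights $(\beta_i^*,w_i^*)$. Divide each $(1-\varepsilon)\beta_i^*$ equally among the units active at $T'$ whose initial inner weights lie in the cube containing $w_i^*$. Summing over $i$ gives a vector $\bar\beta$ with

$$|\bar\beta|_1\le B,\qquad|\bar\beta|_\infty\le\frac{B}{\kappa T^{\nu}},\qquad\sum_j|\bar\beta_j||\delta_j^\circ|_1\le(1-\varepsilon)(4c+pB\varepsilon^2)\le4c .$$

So $\bar\beta$ satisfies the constraints of $\Theta_t$ for $t\ge T'$. By Step 1, for $T'\le t<T$,

$$\big|f(X_t,\hat R_t;\bar\beta,\hat w_t)-f^*(X_t,\hat R_t)\big|\le C\varepsilon+C|\bar\beta|_\infty|\hat w_t-w^\circ|_1=C\varepsilon+o(1).\tag{a.3}$$

Here and below, $C$ does not depend on $\varepsilon$, and $o(\cdot)$ terms are uniform in $f^*$ as $T\to\infty$.

*Step 3: a lower bound.* Define the bounded sequences

$$e_t=O_t^{f^*}-\hat O_t,\qquad d_t=(\bar\beta-\hat\beta_t)^\top D_t^\beta,\qquad u_t=m_t-\hat O_t .$$

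Equation (2.3) holds with $g_t=f^*(X_t,\hat R_t)-\hat O_t$ and $a_t\in S(f^*)$. Since $f$ is linear in $\beta$, (2.2), (a.2) and (a.3) show that (2.4) holds up to $C\varepsilon+o(1)$ for $T'\le t<T$.

Cut this interval into blocks of fixed length $n$. By (a.2), within a block $b_t$ is at distance $o(1)$ from $S(f)$, where $f$ is the network at the start of the block. Apply Lemma 1 to each block and sum. The omitted periods number at most $T'+n$, so

$$\|m-\hat O\|_T^2-K^2\|m-O^{f^*}\|_T^2\le\frac{2K}{T}\sum_{t=T'}^{T-1}u_td_t+C(\varepsilon+1/n)+o(1).\tag{a.4}$$

*Step 4: an upper bound.* Nonexpansiveness of the projection gives

$$2(Y_t-\hat O_t)d_t\le\eta_t^{-1}\big(|\hat\beta_t-\bar\beta|^2-|\hat\beta_{t+1}-\bar\beta|^2\big)+C\eta_tq_t .$$

Summing by parts,

$$\sum_{t=T'}^{T-1}(Y_t-\hat O_t)d_t\le2B^2/\eta_T+C\sum_{t<T}\eta_tq_t=o(T).\tag{a.5}$$

*Step 5: the noise.* Let $\xi_t=Y_t-m_t$. We show that $\sum_{t=T'}^{T-1}\xi_td_t=o(T)$ almost surely. This is trivial for $h=0$.

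For $h\ge1$, let $\mathcal G_t$ be generated by $X^t$, $Y^{t-h}$ and all initial weights. Then $E(\xi_t\mid\mathcal G_t)=0$. Let $\tilde D_t$ and $\tilde\beta_t$ be the values $D_t^\beta$ and $\hat\beta_t$ would take if the weight updates of periods $t-h+1,\dots,t-1$ were skipped. These are $\mathcal G_t$-measurable. As $h$ is fixed, (a.2) gives

$$|\tilde D_t-D_t^\beta|_\infty+|\tilde\beta_t-\hat\beta_t|_1\to0 .$$

On each residue class modulo $h$, the variables $\xi_t\tilde D_{tj}$ and $\xi_t\tilde\beta_t^\top\tilde D_t$ are bounded martingale differences. Azuma's inequality, a union bound over $j\le q_T$ and the Borel–Cantelli lemma yield

$$\max_j\Big|\sum_{t<T}\xi_t\tilde D_{tj}\Big|+\Big|\sum_{t<T}\xi_t\tilde\beta_t^\top\tilde D_t\Big|=O(T^{3/4})\quad\text{a.s.}$$

The claim follows because $|\bar\beta|_1\le B$.

Since $u_t=Y_t-\hat O_t-\xi_t$, the first term on the right of (a.4) is at most $o(1)$ by (a.5). Take the supremum over $f^*$ and let $T\to\infty$. Then let $n\to\infty$ and $\varepsilon\to0$ along a sequence. ∎

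**PROOF OF THEOREM 3.2:** (a) By contraction, the stationary output of $f_s$ is differentiable in $s$. The sequences $e_t=O_t^{f^*}-O_t^{f_s}$ and $d_t=(1-s)\,\partial O_t^{f_s}/\partial s$ are bounded. They satisfy (2.3) and (2.4) with $g_t=(f^*-f_s)(X_t,R_t)$. Apply Lemma 1 with $\varepsilon=0$ and $u_t=E(Y_t\mid X_t,X_{t-1},\dots)-O_t^{f_s}$, take expectations, and let $n\to\infty$. The result follows from $2E(u_td_t)=-(1-s)\,d\mathcal E(f_s)^2/ds$.

(b) Draw $n=\lfloor q/2\rfloor$ units of $f$ independently, with probabilities proportional to $|\beta_j|$. Give each draw the output weight $\operatorname{sign}(\beta_j)|\beta|_1/n$. (If $\beta=0$ no sampling is needed.)

The resulting network $f'$ is unbiased for $f$, with pointwise variance at most $B^2/n$. Its value of $\sum_j|\beta_j||\delta_j|_1$ is unbiased for that of $f$, with standard deviation at most $pB^2/\sqrt n$. So for some draw, after multiplying the output weights by a factor $1-O(q^{-1/2})$, the network $f'$ is admissible and

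$$\|(f'-f)(X_t,R_t^f)\|_{L_2}\le Cq^{-1/2}.$$

By (2.3), stationarity and Minkowski's inequality, $\|O_t^{f'}-O_t^f\|_{L_2}\le Cq^{-1/2}/(1-c)$. The same bound holds along the segment from $f$ to $f'$.

Applying this sampling to a nearly optimal network gives an admissible $f''$ with at most $n$ units and $\mathcal E(f'')\le\mathcal E^*+Cq^{-1/2}$. Now move linearly from $f$ to $f'$, which frees at least $n$ units. Move their inner weights to those of $f''$. Finally move linearly from $f'$ to $f''$. By (a), error decreases on this last segment whenever it exceeds $K\mathcal E(f'')$. ∎

**PROOF OF THEOREM 3.4:** We first find signals for which moving toward $f^*$ increases error. We then add data that block every other direction in an affine model. Finally we transfer the resulting local minimum to networks and to the algorithm.

*Step 1: templates.* A template consists of:

- a vector $b\in\mathbb R^p$ whose only nonzero element is $b_l=\pm c$;
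- a type $s_t\in\{1,2\}$ for each integer $t$;
- vectors $a(s)=(a_1(s),0,\dots,0)^\top$ with $0<a_1(s)\le c$ and $(b-a(s))^\top b>0$;
- finitely supported sequences $\Lambda_t$ and $e_t$.

We put

$$u_t=\Lambda_t-b_l\Lambda_{t+l},\qquad g_t=e_t-a_1(s_t)e_{t-1},\tag{a.6}$$

and require, for each type that occurs,

$$\Gamma(s)\equiv\sum_{t:\,s_t=s}\Lambda_tg_t<0 .$$

If $d$ is the bounded solution of $d_t=g_t+b_ld_{t-l}$, a shift of index gives $\sum_t\Lambda_tg_t=\sum_tu_td_t$. For (a) we need a template with $e=u$. For (b), taking $K'>0$, we need one with $\sum u_t^2>K'^2\sum(u_t-e_t)^2$.

*The case $c>\sqrt3/2$.* Take $l=1$ and $b_1=c$. Let periods $t\le0$ have type 1 and the others type 2. Provisionally set $a_1(1)=0$, $a_1(2)=c$ and

$$e_t=-(2c)^t\quad(t<0),\qquad e_t=c^t/2\quad(t\ge0),\qquad\Lambda_t=\sum_{i\ge0}c^ie_{t+i}.$$

Then $u=e$, with $g_t=e_t$ for $t\le0$ and $g_t=0$ for $t>0$. Also $d_t=2e_t$ for $t<0$ and $d_t=-e_t$ for $t\ge0$. Hence $\Gamma(2)=0$ and

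$$\Gamma(1)=\sum_te_td_t=\frac{2}{4c^2-1}-\frac1{4(1-c^2)}<0,$$

the inequality being equivalent to $c^2>3/4$.

Replace $c^t/2$ by $\tilde c^{\,t}/2$, with $\tilde c$ slightly below $c$, and recompute $\Lambda$. Then $g_t<0<\Lambda_t$ for $t>0$, so both $\Gamma(1)$ and $\Gamma(2)$ are negative. With $e=u$, both are continuous in the slopes and in the square summable sequence $\Lambda$. We may therefore truncate $\Lambda$ and move both slopes slightly into $(0,c)$.

*The remaining cases.* Use a single type, with $a_1=c$. Choose $l>1$ and $\omega\in(0,\pi)$ so that $(l+1)\omega$ is a multiple of $\pi$. Choose the sign of $b_l$ so that $b_l\exp(-il\omega)=c\exp(i\omega)$. For $g_t=\cos\omega t$ the bounded solutions are

$$e_t=\operatorname{Re}\frac{\exp(i\omega t)}{1-c\exp(-i\omega)},\qquad d_t=\operatorname{Re}\frac{\exp(i\omega t)}{1-c\exp(i\omega)} .$$

They have equal amplitude and correlation $\lambda=\cos\big(2\arg[1-c\exp(-i\omega)]\big)$.

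If $p\ge3$ and $c>1/\sqrt2$, take $l=3$, $\omega=\pi/4$ and $u=e$. The argument then lies in $(\pi/4,\pi/2)$, so $\lambda<0$.

For (b), take $\omega$ to be a rational multiple of $\pi$ near $\arccos c$, with a suitable $l$ and $p=l$. At $\omega=\arccos c$ the argument is $\arcsin c$, so $\lambda$ is near $1-2c^2$. Put $u=(e-\lambda'd)/(1-\lambda^2)$, with $\lambda'$ slightly above $\lambda$. As $\lambda'\downarrow\lambda$, the ratio of the amplitudes of $u$ and $u-e$ tends to $1/\lambda$.

In both cases $u_td_t$ has negative mean. Let $\Lambda$ be the sinusoid solving (a.6). Cut $\Lambda$ and $e$ off outside a long interval and recompute $u$ and $g$, resetting $e=u$ in the first case. All the relevant sums change by bounded end effects, so we obtain a template.

*Step 2: a strict local minimum in an affine model.* We assemble a cycle of $N$ periods from blocks, padded with enough zeros that they do not interact.

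One block is the template. For each template period $i$ with $\Lambda_i\ne0$, add $n$ identical *anchor* blocks. In an anchor block, $\Lambda$ equals $-\Lambda_i/n$ at one marked period $i'$, of type $s_i$, and vanishes elsewhere. There $u$ and $g$ are defined by (a.6) with $e=u$, so $g_{i'}=O(1/n)$. The other added periods may have any type that occurs in the template.

Give each period of the cycle a symbol $z_t$. Period $i$ shares its symbol with its $n$ marked periods, and all other symbols are distinct. The sum of $\Lambda_t$ over the periods carrying any one symbol is zero.

Define a periodic sequence $O_t$, with lag vectors $R_t$, by

$$R_{i'}=\frac{g_i-g_{i'}}{(b-a(s_i))^\top b}\,b,\qquad O_{i'}=b^\top R_{i'}$$

at marked periods, with all other values zero. In particular $O_i=0$ and $R_i=0$ in the template. Put $O^*=O+e$ and $y=O+u$.

The quantity $O_t-b^\top R_t$ equals $0$ at both $i$ and $i'$. The quantity

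$$O_t^*-a(s_t)^\top R_t^*=O_t-a(s_t)^\top R_t+g_t$$

equals $g_i$ at both. Thus $O$ and $O^*$ are periodic outputs of the affine model

$$O_t=\alpha(z_t)+b(s_t)^\top R_t,\qquad|b(s)|_1\le c .\tag{a.7}$$

Denote the parameters of (a.7) by $P=(\alpha(\cdot),b(\cdot))$. Let $P^\circ$, with all slopes equal to $b$, generate $O$. Let $P^*$, with slopes $a(s)$, generate $O^*$. Let $\mathcal L(P)$ be the sum over a cycle of squared errors against $y$, so that $\mathcal L(P^\circ)=\sum u_t^2>0$.

By (a.6) and a shift of index, the derivative of $\mathcal L$ at $P^\circ$ in the direction $(\dot\alpha,\dot b)$ is

$$-2\sum_t\Lambda_t\big[\dot\alpha(z_t)+\dot b(s_t)^\top R_t\big].$$

The terms in $\dot\alpha$ vanish. For each type,

$$\sum_{t:\,s_t=s}\Lambda_tR_t=\frac{-\Gamma(s)+O(1/n)}{(b-a(s))^\top b}\,b .$$

Fix $n$ so large that each of these is a positive multiple of $b$.

If $|b+\dot b(s)|_1\le c$, then $-b^\top\dot b(s)\ge c|\dot b(s)|_1/2$. Every feasible change of slopes therefore raises $\mathcal L$ to first order. For fixed slopes, $\mathcal L$ is a positive definite quadratic in $\alpha$. So for some $\kappa>0$ and all small feasible increments,

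$$\mathcal L(P^\circ+(\dot\alpha,\dot b))-\mathcal L(P^\circ)\ge\kappa|\dot b|+\kappa|\dot\alpha|^2-C|\dot b|(|\dot b|+|\dot\alpha|).$$

Hence there is $\rho>0$ such that $P^\circ$ is the unique minimizer of $\mathcal L$ among feasible $P$ with $|P-P^\circ|\le3\rho$.

*Step 3: transfer to networks.* Choose $x_s$ with $4cG'(x_s)=a_1(s)$. For small $\tau>0$ let

$$X_t=(1,\ x_{s_t},\ \tau\iota(z_t)),$$

where $\iota(z)$ is the unit vector indicating symbol $z$. To each $f\in\mathcal J$ assign the feasible parameters $P(f)$ given by

$$\alpha(z_t)=\tau^{-2}f(X_t,0),\qquad b(s)=f_r((1,x_s,0),0).$$

By Assumption A.2, $f_r$ is Lipschitz in $(x,r)$, uniformly over $\mathcal J$. Thus for bounded $r$,

$$\tau^{-2}f(X_t,\tau^2r)=\alpha(z_t)+b(s_t)^\top r+O(\tau).$$

By contraction, $\tau^{-2}$ times the periodic output of $f$ is within $O(\tau)$ of the periodic output of (a.7). This is uniform over networks of all widths with $P(f)$ in a bounded set.

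There are admissible networks with $P(f^*)=P^*$ and $P(f^\circ)=P^\circ$. Writing $x_{(2)}$ for the second input, their slopes are supplied respectively by

$$2c\,[G(x_{(2)}+2r_1)-G(x_{(2)})]\qquad\text{and}\qquad2b_l\,[G(2r_l)-G(0)].$$

Both expressions vanish at $r=0$. For each symbol $z$, with input coordinate $x_{(z)}$, add

$$\tau^2\alpha(z)\,\frac{G(x_{(z)})-G(0)}{G(\tau)-G(0)} .$$

Then $\sum_j|\beta_j||\delta_j|_1=4c$, and $|\beta|_1=4c+O(\tau)\le B$ for small $\tau$.

Let $Y_t$ be the periodic output of $f^*$ plus $\tau^2(u_t-e_t)$, and put $L(f)=N\mathcal E(f)^2$. Then

$$L(f^*)=\tau^4\sum(u_t-e_t)^2,$$

and the anchors contribute nothing to this sum. When $|P(f)-P^\circ|\le3\rho$ we have $\tau^{-4}L(f)=\mathcal L(P(f))+O(\tau)$. We may therefore fix $\tau$, a number $L_1>L(f^\circ)$, and a number $L_0>0$ with $\tau^{-4}L_0$ as close as we wish to $\mathcal L(P^\circ)$, such that for all $f\in\mathcal J$

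$$\begin{aligned}L(f)&\ge L_0&&\text{if }|P(f)-P^\circ|\le3\rho,\\ L(f)&\ge L_1&&\text{if }\rho\le|P(f)-P^\circ|\le3\rho .\end{aligned}\tag{a.8}$$

Since $P(f)$ is continuous in the weights, Definition 3.3(i) holds with $\ell=(L_0/N)^{1/2}$. In case (a), $\mathcal E(f^*)=0$. In case (b), we can take $\ell>K'\mathcal E(f^*)$.

*Step 4: the algorithm stays in the trap.* Constants may now depend on the data and on $f^\circ$, but not on $t$, $t_0$ or the units drawn. Write $O_t(\theta)$ for the periodic output, and regard $L$ and $P$ as functions of $\theta$.

On $\Theta_t$, all first and second partial derivatives of $f$ in $(\theta,r)$ are bounded independently of width. By contraction, so are those of $O_t(\theta)$. Thus $O_t$, each element of $\nabla O_t$, and $P$ are Lipschitz for $|\cdot|_1$, and the Hessian of $L$ has norm at most $Cq_t$.

The bounds (a.2) did not use Assumption A.4. They imply that $O_t(\hat\theta_t)$ and $\nabla O_t(\hat\theta_t)$ satisfy the output and gradient recursions in (2.2) up to errors $C\eta_tq_t$ in each element. Both recursions multiply the largest error over the last $p$ periods by at most $c$. Fix $\varrho\in(c^{1/p},1)$, and let $t^-$ be the last period, not after $t$, in which a unit became active. Treating first output and then the gradient, we get

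$$|\hat O_t-O_t(\hat\theta_t)|\le C(\eta_tq_t+\varrho^t),\qquad|D_t-\nabla O_t(\hat\theta_t)|_\infty\le C\epsilon_t,\tag{a.9}$$

where $\epsilon_t=\eta_tq_t+\varrho^{\,t-t^-}$ and only active elements are compared.

Put $M_t=M(t+t_0)^\nu$ and

$$V_t=\min_{\theta\in\Theta_t}\big\{L(\theta)+M_t|\theta-\hat\theta_t|^2\big\},$$

with minimizer $\theta_t'$. Since $V_t\le L(\hat\theta_t)\le C$, we have $|\theta_t'-\hat\theta_t|_1\le CM^{-1/2}$. Fix $M$ so large that $|P(\theta_t')-P(\hat\theta_t)|\le\rho/2$ and $M_t$ bounds the Hessian of $L$. Taylor's theorem on the convex set $\Theta_t$ then gives

$$\nabla L(\hat\theta_t)^\top(\theta_t'-\hat\theta_t)\le L(\theta_t')-L(\hat\theta_t)+\tfrac12M_t|\theta_t'-\hat\theta_t|^2\le-\tfrac12M_t|\theta_t'-\hat\theta_t|^2 .$$

The sets $\Theta_t$ increase, so $\theta_t'$ remains feasible. Use nonexpansiveness of the projection at each of the next $N$ updates. Within a cycle the learning rate varies by at most $C\eta_t^2$. By (a.2) and (a.9),

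$$\begin{aligned}|\hat\theta_{t+N}-\theta_t'|^2&\le|\hat\theta_t-\theta_t'|^2+\eta_t\nabla L(\hat\theta_t)^\top(\theta_t'-\hat\theta_t)+C\eta_t\epsilon_t\\&\le(1-\tfrac12\eta_tM_t)|\hat\theta_t-\theta_t'|^2+C\eta_t\epsilon_t .\end{aligned}$$

Because $\mu-\nu<1$, we have $M_{t+N}(1-\frac12\eta_tM_t)\le M_t$ for large $t_0$. Therefore

$$V_{t+N}\le V_t+C\eta_tq_t\epsilon_t .$$

The sum $\sum_t\eta_tq_t\epsilon_t$ tends to zero as $t_0\to\infty$. For the terms $\eta_t^2q_t^2$ this follows from $\mu-\nu>1/2$. The remaining terms total at most

$$C\eta_0q_0+C\sum_{j\ge t_0^\nu}j^{\,1-\mu/\nu},$$

and $\mu>2\nu$. Since $V_0\le L(f^\circ)<L_1$, for large $t_0$ we have $V_t<L_1$ at every multiple of $N$.

For large $t_0$, $P(\hat\theta_t)$ also moves by at most $\rho/2$ within a cycle. Suppose there were a first multiple of $N$ at which $|P(\hat\theta_t)-P^\circ|\ge3\rho/2$. Then $\rho\le|P(\theta_t')-P^\circ|\le3\rho$, and (a.8) would give $V_t\ge L_1$, a contradiction.

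Hence $|P(\hat\theta_t)-P^\circ|\le2\rho$ and $L(\hat\theta_t)\ge L_0$ for all $t$. By (a.2) and (a.9), $\liminf_T\|Y-\hat O\|_T^2\ge L_0/N$. This is Definition 3.3(ii). ∎

## REFERENCES

Allen-Zhu, Z. and Y. Li (2019): "Can SGD Learn Recurrent Neural Networks with Provable Generalization?" arXiv:1902.01028.

Barron, A.R. (1993): "Universal Approximation Bounds for Superpositions of a Sigmoidal Function," *IEEE Transactions on Information Theory* 39, 930-945.

Cayci, S. and A. Eryilmaz (2024): "Convergence of Gradient Descent for Recurrent Neural Networks: A Nonasymptotic Analysis," arXiv:2402.12241.

Davis, D. and D. Drusvyatskiy (2019): "Stochastic Model-Based Minimization of Weakly Convex Functions," *SIAM Journal on Optimization* 29, 207-239.

Fan, H. and M. Nayeri (1989): "On Error Surfaces of Sufficient Order Adaptive IIR Filters: Proofs and Counterexamples to a Unimodality Conjecture," *IEEE Transactions on Acoustics, Speech, and Signal Processing* 37, 1436-1442.

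Freeman, C.D. and J. Bruna (2017): "Topology and Geometry of Half-Rectified Network Optimization," *International Conference on Learning Representations*.

Hardt, M., T. Ma and B. Recht (2018): "Gradient Descent Learns Linear Dynamical Systems," *Journal of Machine Learning Research* 19(29), 1-44.

Jordan, M. (1986): "Serial Order: A Parallel Distributed Processing Approach," University of California, San Diego, ICS Report 8604.

Kuan, C.-M., K. Hornik and H. White (1990): "Some Convergence Results for Learning in Recurrent Neural Networks," *Proceedings of the Sixth Yale Workshop on Adaptive and Learning Systems*.

Kuan, C.-M., K. Hornik and H. White (1994): "A Convergence Result for Learning in Recurrent Neural Networks," *Neural Computation* 6, 420-440.

Lam, S.C.-H., J. Sirignano and K. Spiliopoulos (2025): "Convergence Analysis of Real-time Recurrent Learning (RTRL) for a Class of Recurrent Neural Networks," arXiv:2501.08040.

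Landau, I.D. (1976): "Unbiased Recursive Identification Using Model Reference Adaptive Techniques," *IEEE Transactions on Automatic Control* 21, 194-202.

Massé, P.-Y. and Y. Ollivier (2020): "Convergence of Online Adaptive and Recurrent Optimization Algorithms," arXiv:2005.05645.

Narendra, K.S. and K. Parthasarathy (1990): "Identification and Control of Dynamical Systems Using Neural Networks," *IEEE Transactions on Neural Networks* 1, 4-27.

Söderström, T. and P. Stoica (1982): "Some Properties of the Output Error Method," *Automatica* 18, 93-99.

Venturi, L., A.S. Bandeira and J. Bruna (2019): "Spurious Valleys in One-Hidden-Layer Neural Network Optimization Landscapes," *Journal of Machine Learning Research* 20(133), 1-34.

Wang, L., B. Shen, B. Hu and X. Cao (2021): "On the Provable Generalization of Recurrent Neural Networks," arXiv:2109.14142.

Williams, R.J. and D. Zipser (1989): "A Learning Algorithm for Continually Running Fully Recurrent Neural Networks," *Neural Computation* 1, 270-280.

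Zinkevich, M. (2003): "Online Convex Programming and Generalized Infinitesimal Gradient Ascent," *Proceedings of the Twentieth International Conference on Machine Learning*, 928-936.
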